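# The Probe Complexity of Basis Positional Encodings with Bounded Influence Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

B-PEARL encodes the nodes of an $N$-node graph by evaluating a graph neural network (GNN) on all $N$ standard basis vectors and adding the outputs. We determine how many evaluations of the same network, or *probes*, are needed to approximate this sum.

We construct a random linear combination of at most $15\lceil\log_2N\rceil+6$ binary probes, drawn without looking at the graph or the network. It is unbiased at every node $v$ and has variance at most $161\Lambda_v^2$. Here $\Lambda_v$ is the total influence of the inputs on $v$, which is at most $1$ per coordinate when the layers are normalized in the row-sum norm. For such networks, $O(\epsilon^{-2}\log(1/\delta)\log N)$ probes give error $\epsilon$ at any given node with probability $1-\delta$.

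We prove a matching lower bound on weighted undirected graphs, for small $\epsilon,\delta$ with $\epsilon^{-2}\ln(1/\delta)\le\sqrt N$. It allows adaptive real-valued probes and arbitrary pooling, provided that the graph is accessed only through the network. If the probes must be added with nonnegative weights, or if the layers are normalized only in the spectral norm, then $\Omega(N)$ probes can be necessary. Finally, for networks that mark $k$ nodes and have bounded mixed influence, the $k$-fold interaction term has probe complexity $\Theta_k(\epsilon^{-2}\log(1/\delta)\log^kN)$ in the same range.

## 1 Introduction

Positional encodings (PEs) supply graph transformers and GNNs with structural information that plain message passing misses. The PEARL framework of Kanatsoulis et al. (2025) learns them by running a GNN $\Phi$ on several input signals and pooling the results.

The framework has two variants. R-PEARL averages over random inputs. For normalized networks, the number of samples needed to approximate its own expectation is independent of the graph size. B-PEARL sums over the $N$ standard basis vectors. It is deterministic, has the lower error of the two on ZINC, and contains the polynomial-filter version of the SPE encodings of Huang et al. (2024). It is also a node-marking subgraph GNN, and its $N$ forward passes make it quadratic even on sparse graphs.

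The usual way to accelerate such models is to mark only a few nodes, one at a time (Bevilacqua et al., 2022; 2024; Southern et al., 2025). This does not approximate the encodings of all nodes. Already for $\Phi(\bm x)=\bm x$, the estimate from one uniformly chosen mark has variance $N-1$. Marking many nodes at once reaches the whole graph, but the marks then interact inside the nonlinearities. The right density of marks also varies from node to node, and one node may need several densities.

**Question:** How many evaluations of a given GNN are needed to approximate its B-PEARL encoding?

We show that the answer is logarithmic for networks of bounded influence. Our estimator, D-PEARL, uses marks at all dyadic densities and combines the outputs by third-order finite differences. The interactions cancel exactly in expectation, and the variances of all densities add up to a constant. No smoothness is required.

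We then show that the logarithm is necessary, so the size-independent sample bound of R-PEARL cannot be extended to B-PEARL. The table gives the worst-case number of probes for a sufficiently small constant error and failure probability.

| Networks | Allowed use of the probes | Probes | Results |
|---|---|---|---|
| Row-sum normalized | Nonnegative weights | $\Theta(N)$ | Proposition 4.2 |
| Row-sum normalized | Signed weights, oblivious binary probes | $\Theta(\log N)$ | Theorems 3.2, 4.1 |
| Row-sum normalized | Any pooling, adaptive real probes | $\Theta(\log N)$ | Theorems 3.2, 4.1 |
| Spectrally normalized | Any pooling, adaptive real probes | $\Theta(N)$ | Proposition 4.3 |
| $k$ marks, mixed influence at most $1$ (interaction term) | Any pooling, adaptive real probes | $\Theta_k(\log^kN)$ | Theorems 3.4, 4.1 |

The lower bounds count evaluations of the given network. They do not restrict algorithms that read the graph and simulate the network in some other way.

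## 2 Preliminaries

A graph $\mathcal G$ has node set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$, and a graph shift operator (GSO) $\bm S\in\mathbb R^{N\times N}$. We consider GNNs with layers

$$
\bm X^{(l)}=\sigma\Big(\sum_{r=0}^{K-1}\bm S^r\bm X^{(l-1)}\bm H_r^{(l)}+\bm 1\bm b^{(l)\top}\Big).\tag{1}
$$

This is the PEARL layer with a bias, as in the MLPs of a GIN. The matrices $\sum_r\bm H_r^{(l)}[f,g]\bm S^r$ are the *filters* of the layer.

A network of width at most $F$ is **normalized** if $\sigma$ is $1$-Lipschitz and every filter has maximum absolute row sum at most $1/F$. It is **spectrally normalized** if the same bound holds in the spectral norm. Kanatsoulis et al. assume the bound $1/F$ without naming the norm, and their variance calculation uses row sums.

For an input signal $\bm x\in\mathbb R^N$, let $\Phi(\mathcal G,\bm x)\in\mathbb R^{N\times d}$ be the output. The B-PEARL encoding is

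$$
\bm P=\sum_{m=1}^N\Phi(\mathcal G,\bm e_m).\tag{2}
$$

Fix a node $v$, and for $W\subseteq\mathcal V$ write $f(W)=\Phi(\mathcal G,\bm 1_W)[v,:]$. Define the commuting difference operators

$$
\Delta_Af(W)=f(W\cup A)-f(W),\qquad \Delta_m=\Delta_{\{m\}}.
$$

Then

$$
\bm P[v,:]=Nf(\emptyset)+T(f),\qquad T(f)=\sum_m\Delta_mf(\emptyset).
$$

The first term costs one evaluation, so the task is to estimate $T(f)$. The **influence** of $m$ and the **total influence** are

$$
p_m=\max_W\|\Delta_mf(W)\|_2,\qquad \Lambda=\sum_mp_m.
$$

We write $\Lambda_v$ when the node matters. Note that $\|T(f)\|\le\Lambda$.

**Lemma 2.1.** *Every output coordinate of a normalized network has total influence at most $1$ at every node, whatever the depth.*

*Proof.* The input at each node has total influence $1$. Total influence is subadditive and absolutely homogeneous, and is not increased by a bias or by $\sigma$. Each preactivation is a bias plus a combination of entries of the previous layer, with absolute coefficients summing to at most $F\cdot(1/F)$. ∎

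A **probing algorithm** knows $\Phi$ and a family of graphs containing $\mathcal G$. It accesses $\mathcal G$ only by choosing real inputs $\bm x$ and observing the entire matrix $\Phi(\mathcal G,\bm x)$. It may be adaptive, randomized and computationally unbounded. It is **$(\epsilon,\delta)$-accurate** if, for each graph in the family, each node and each output coordinate, its error exceeds $\epsilon$ with probability at most $\delta$.

## 3 Our work: Difference Positional Encoding Networks (D-PEARL)

### 3.1 Basis sums are expected third differences

An *$n$-sample* is the set of values taken by $n$ independent uniform draws from $\mathcal V$. Let $J=\lceil\log_2N\rceil$. For $j=0,\dots,J-1$, put $n=2^j$, draw four $n$-samples $A,B,C,D$, and set

$$
X_j=\frac N{4n}\Big(3\,\Delta_A\Delta_B\Delta_Cf(\emptyset)+\Delta_A\Delta_B\Delta_Cf(D)\Big).\tag{3}
$$

Two more terms handle the ends of the range. With uniform nodes $a,b$ and two $2^J$-samples $A,B$, set

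$$
X_{\rm lo}=\frac N2\,\Delta_a\Delta_bf(\emptyset),\qquad
X_{\rm hi}=\frac N{2^{J+1}}\Big(3\Delta_Af(\emptyset)-\Delta_Bf(A)\Big).
$$

All draws are independent, and the same draws serve all nodes. D-PEARL outputs $Nf(\emptyset)+\widehat Tf$, where

$$
\widehat Tf=X_{\rm lo}+\sum_{j=0}^{J-1}X_j+X_{\rm hi}.\tag{4}
$$

Each $X_j$ uses at most $15$ nonempty sets, the end terms use at most $5$, and the empty set is shared. Thus D-PEARL has the form $\sum_iw_i\Phi(\mathcal G,\bm q^{(i)})$ with at most $15J+6$ binary probes. The joint distribution of the weights and probes depends only on $N$ and is invariant under relabeling the nodes.

**Proposition 3.1 (Unbiasedness).** *For every set function $f$, $\mathbb E\,\widehat Tf=T(f)$.*

The proof is in Appendix B.

### 3.2 Sample complexity

**Theorem 3.2 (Variance).** *Let $f$ be any function from subsets of $\mathcal V$ to a Euclidean space, with total influence $\Lambda$. Then*

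$$
\mathbb E\big\|\widehat Tf-T(f)\big\|^2\le161\,\Lambda^2.
$$

The proof is in Appendix C. Its main step shows that a node of influence $p$ contributes at most $52\Lambda\min\{h,p^2/h\}$ to the variance of level $j$, where $h=2^j\Lambda/N$. This decays geometrically on both sides of $h=p$, so each node is charged essentially once over all levels. The decay for small $h$ is the reason for using third differences.

**Corollary 3.3 (Sample complexity).** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. For every graph and network, $O(\epsilon^{-2}\log(1/\delta)\log N)$ probes estimate any given coordinate of $\bm P[v,:]$ to within $\epsilon\Lambda_v$ with probability at least $1-\delta$. The probes do not depend on $v$. For normalized networks the error is at most $\epsilon$.*

*Proof.* By Chebyshev's inequality, the mean of $\lceil644/\epsilon^2\rceil$ independent copies fails with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\ln(1/\delta)\rceil$ such means fails with probability at most $\delta$. For normalized networks, apply this to each coordinate and use Lemma 2.1. ∎

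The estimator does not need to know $\Lambda_v$. Its error is relative to $\Lambda_v$, which may be much larger than $\|T(f)\|$. The two coincide in some basic cases. One is $\Phi(\bm x)=|h(\bm S)\bm x|$, which gives the row $\ell_1$ norms of a filter. Another is $\Phi(\bm x)=\min\{1,(\bm I+\bm A)^r\bm x\}$, with $\bm A$ the adjacency matrix, which gives the sizes of the $r$-hop neighborhoods.

### 3.3 Computational complexity

For fixed depth and filter order, a forward pass on a graph with edge set $\mathcal E$ costs $O(NF^2+|\mathcal E|F)$. Averaging copies of D-PEARL therefore gives mean squared error at most $\epsilon^2\Lambda_v^2$ at every node in time

$$
O\big(\epsilon^{-2}\log N\,(NF^2+|\mathcal E|F)\big),
$$

compared with $\Theta(N^2F^2+N|\mathcal E|F)$ for B-PEARL. No retraining is needed. We have not optimized the constants, and the gain proved here is asymptotic.

### 3.4 Several marks

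Higher-order subgraph GNNs mark $k$ nodes and use $N^k$ passes (Qian et al., 2022). Give $\Phi$ one input channel per mark, so that its output at $v$ defines $f(W_1,\dots,W_k)$. Let $\Delta^i$ act on the $i$-th argument. The **interaction term** and the **mixed influence** are

$$
T^{(k)}(f)=\sum_{m_1,\dots,m_k}\Delta^1_{m_1}\cdots\Delta^k_{m_k}f(\emptyset,\dots,\emptyset),
$$

$$
\Lambda^{(k)}=\sum_{m_1,\dots,m_k}\ \max_{W_1,\dots,W_k}\big\|\Delta^1_{m_1}\cdots\Delta^k_{m_k}f(W_1,\dots,W_k)\big\|.
$$

The sum of $f$ over all $k$-tuples of single marks equals $T^{(k)}(f)$ plus the interaction terms of the proper subsets $I$ of channels, each multiplied by $N^{k-|I|}$. Thus $T^{(k)}$ is the part that requires all $k$ marks.

**Theorem 3.4 (Several marks).** *Applying an independent copy of $\widehat T$ to each argument gives an unbiased estimator of $T^{(k)}(f)$ with at most $(15J+6)^k$ probes and variance at most $162^k(\Lambda^{(k)})^2$.*

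*For an output coordinate of a normalized $L$-layer network whose activation has continuous derivatives of orders $1,\dots,k$ bounded by $\beta$, the mixed influence is bounded in terms of $k,L,\beta$ alone.*

The proof is in Appendix D. As in Corollary 3.3, error $\epsilon\Lambda^{(k)}$ costs $O_k(\epsilon^{-2}\log(1/\delta)\log^kN)$ probes.

## 4 Our work: Limits of probing

### 4.1 The logarithm is necessary

**Theorem 4.1 (Lower bound).** *For every $k\ge1$ there are constants $c_k>0$, $N_k$ and a network $\Phi_k$ with the following property. For every $N\ge N_k$ there is a family of $N$-node graphs on which $\Lambda_v^{(k)}\le1$ for all $v$, and on which every $(\epsilon,\delta)$-accurate probing algorithm for $T^{(k)}$ needs at least*

$$
c_k\,\epsilon^{-2}\ln(1/\delta)\,\log^kN
$$

*probes, whenever $\epsilon\le c_k$, $\delta\le1/16$ and $\epsilon^{-2}\ln(1/\delta)\le\sqrt N$.*

*The graphs are weighted and have self-loops. Their GSOs are symmetric and nonnegative, with row sums at most $1$. The network $\Phi_1$ is a normalized ReLU network, and its $T^{(1)}$ equals its B-PEARL encoding. For $k\ge2$, $\Phi_k$ is a ReLU network followed by a product of $k$ channels.*

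Thus Corollary 3.3 and Theorem 3.4 are optimal in $N$, $\epsilon$ and $\delta$ simultaneously in this range. Since the GSOs are symmetric, $\Phi_1$ is also spectrally normalized.

The proof is in Appendix E. For $k=1$, each relevant node watches a set of inputs and responds only when exactly one of them is large. The sets have $\Theta(\log N)$ different sizes, and no probe activates more than an $O(1/\log N)$ fraction of these nodes. This remains true when the algorithm knows all the sets.

### 4.2 Signed weights are necessary

Kanatsoulis et al. relate R-PEARL to B-PEARL through inputs with $\mathbb Eq=0$ and $\mathbb Eq^p=1$ for all $p\ge2$. No real random variable has these moments. They give $\mathbb E[q^2(q-1)^2]=0$, so $q\in\{0,1\}$ almost surely and $\mathbb Eq=\mathbb Eq^2$. The next result shows that no choice of input distribution lets mean pooling of the same network replace the basis sum.

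**Proposition 4.2 (Nonnegative weights).** *There is an absolute constant $\epsilon_0>0$ such that for every $N$ there is a normalized ReLU network on the GSO $\bm 1\bm 1^\top/N$ with the following property. Every $(\epsilon_0,1/16)$-accurate estimate of $\bm P$ of the form $\sum_{i=1}^Mw_i\Phi(\mathcal G,\bm q^{(i)})$, with random real probes and random scalar weights $w_i\ge0$, has $M>N/2$.*

The distribution of the probes and weights may depend on both the graph and the network.

### 4.3 Spectral normalization is not sufficient

**Proposition 4.3 (Spectral normalization).** *There is an absolute constant $\epsilon_0>0$ such that the following holds for infinitely many $N$. There are a family of simple regular $N$-node graphs and a ReLU network, spectrally normalized on that family, for which every $(\epsilon_0,1/16)$-accurate probing algorithm for $\bm P$ needs at least $N/7$ probes. The depth, width and filter order are absolute constants, and all entries of $\bm P$ lie in $[0,1]$.*

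The choice of norm therefore changes the probe complexity exponentially. A spectrally bounded filter can spread a mark over the whole graph and then refocus it, and a nonlinearity in between prevents two marks from being refocused together. Both propositions are proved in Appendix F.

## 5 Related work

The closest work falls into four groups: i) subsampled subgraph GNNs (Bevilacqua et al., 2022; 2024; Southern et al., 2025); ii) GNNs with random inputs (Papp et al., 2021; Nerem et al., 2026; Peltonen et al., 2026); iii) multilevel estimation and sketching (Giles, 2008; Blanchet et al., 2019; Wang, 2024); and iv) lower bounds for radio networks (Alon et al., 1991; 2014). Appendix A explains what we borrow from each and what differs.

## 6 Conclusion

For row-sum normalized networks, the $N$ evaluations in B-PEARL can be replaced by $O(\log N)$ evaluations at constant accuracy, and no probing algorithm does better in the worst case. The optimal rate is attained by a linear, unbiased rule that ignores the graph. Both the signed weights and the control of influence are needed. We leave open whether the lower bound extends to networks without biases, and how D-PEARL performs on trained models.

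## A Related Work

**Subsampled subgraph GNNs.** Marked nodes have been selected at random (Bevilacqua et al., 2022), by a learned policy (Bevilacqua et al., 2024), and by centrality (Southern et al., 2025). The last work bounds the effect of one mark by walk counts, which is close to our notion of influence. These methods train a cheaper model, whereas we approximate the full sum of a given model at every node. Sato et al. (2019) approximate a single GNN embedding by sampling neighbors inside the network.

**GNNs with random inputs.** DropGNN (Papp et al., 2021) perturbs many nodes in each run, and its guarantee for observing all single perturbations uses a number of runs that grows with the neighborhood size. Peltonen et al. (2026) estimate entries of matrix functions with Rademacher probes, which relies on linearity. Nerem et al. (2026) obtain size-independent sample bounds for the mean of a Lipschitz network, and lower bounds for distinguishing graphs with few random colors. We know of no earlier guarantee for the sum (2) with $o(N)$ evaluations of a general nonlinear network of bounded influence.

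**Multilevel estimation and sketching.** Telescoping over dyadic sample sizes comes from multilevel Monte Carlo (Giles, 2008). Antithetic differences (Blanchet et al., 2019), Richardson extrapolation (Lemaire and Pagès, 2017) and tensorization (Haji-Ali et al., 2016) are established refinements. Their usual analyses assume smoothness or a rate of convergence across levels. Here the levels can have comparable variances over a long range, and we bound only their total.

The two examples in Section 3.2 have specialized sketches (Indyk, 2006; Cohen, 1997). Wang (2024) also uses dyadic subsampling while tolerating collisions, for separable sums over a vector. Theorem 3.2 applies to an arbitrary set function.

**Radio networks.** The fact that one transmitting set cannot serve neighborhoods of many sizes underlies the lower bounds of Alon et al. (1991; 2014). Lemma E.1 is an explicit version of it, using affine hashing in the style of Valiant and Vazirani (1986). Our contribution is a fixed normalized GNN that forces arbitrary real probes to obey this restriction.

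## B Proof of Proposition 3.1

Let $\mu(n)$ be the expectation of $f$ on an $n$-sample, with $\mu(0)=f(\emptyset)$. Define

$$
g(n)=\frac Nn\big(\mu(n)-\mu(0)\big),\qquad r(n)=2g(n)-g(2n).
$$

Then $g(1)=T(f)$. The union of an $n$-sample and an independent $n'$-sample is an $(n+n')$-sample. Hence, for the sets in (3),

$$
\begin{aligned}
\mathbb E\,\Delta_A\Delta_B\Delta_Cf(\emptyset)&=\mu(3n)-3\mu(2n)+3\mu(n)-\mu(0),\\
\mathbb E\,\Delta_A\Delta_B\Delta_Cf(D)&=\mu(4n)-3\mu(3n)+3\mu(2n)-\mu(n).
\end{aligned}
$$

With $n=2^j$, it follows that

$$
\mathbb EX_j=\frac N{4n}\big(\mu(4n)-6\mu(2n)+8\mu(n)-3\mu(0)\big)=r(n)-r(2n).
$$

In the same way, $\mathbb EX_{\rm lo}=g(2)-g(1)$ and $\mathbb EX_{\rm hi}=r(2^J)$. The expectations in (4) therefore telescope to $g(2)-g(1)+r(1)=g(1)$. ∎

## C Proof of Theorem 3.2

Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $p(A)=\sum_{m\in A}p_m$. We may assume $\Lambda>0$.

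Adding elements one at a time gives $\|\Delta_Af(W)\|\le p(A)$. Since the operators commute, we may apply any one of them first and expand the others. This gives

$$
\|\Delta_{A_1}\cdots\Delta_{A_s}f(W)\|\le2^{s-1}\min_ip(A_i).\tag{5}
$$

We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate. Let $X$ be a function of independent variables $\xi_1,\xi_2,\dots$, and let $X^{(i)}$ be any function of those variables other than $\xi_i$. Then $\operatorname{Var}X\le\sum_i\mathbb E\|X-X^{(i)}\|^2$.

**Lemma C.1.** *If the numbers $h_j>0$ satisfy $h_{j+1}=2h_j$, then $\sum_j\min\{p,h_j\}^2/h_j\le3p$ for every $p\ge0$.*

*Proof.* Assume $p>0$ and extend the progression in both directions. Let $xp$ be its largest term not exceeding $p$, so that $x\in(1/2,1]$. The two geometric series sum to $p(2x+1/x)\le3p$. ∎

### C.1 Variance of one level

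Fix $n=2^j$ and put $h_j=n\Lambda/N$. Every $n$-sample $B$ satisfies $\mathbb Ep(B)\le h_j$. For independent $n$-samples $B,C$ and any $t\ge0$,

$$
\mathbb E\min\{t,p(B),p(C)\}^2\le\min\big\{t^2,\ \mathbb E[p(B)p(C)]\big\}\le\min\{t,h_j\}^2.\tag{6}
$$

The variable $X_j$ depends on $4n$ independent draws. We obtain each $X_j^{(i)}$ by deleting one draw, keeping the prefactor unchanged.

Suppose that the deleted draw $a$ belongs to $A$, and let $A'$ be the set of remaining draws. Every set function $u$ satisfies $\Delta_Au(W)-\Delta_{A'}u(W)=\Delta_au(W\cup A')$. The change in $X_j$ is therefore

$$
\frac N{4n}\Big(3\Delta_a\Delta_B\Delta_Cf(A')+\Delta_a\Delta_B\Delta_Cf(A'\cup D)\Big).
$$

By (5), its norm is at most $(4N/n)\min\{p_a,p(B),p(C)\}$. Draws in $B$ and $C$ are symmetric.

If the deleted draw $a$ belongs to $D$, with remaining set $D'$, the change is $\frac N{4n}\Delta_a\Delta_A\Delta_B\Delta_Cf(D')$. Its norm is at most $(2N/n)\min\{p_a,p(B),p(C)\}$.

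In each case, $a$ is uniform and independent of the two samples in the minimum. Efron–Stein and (6) give

$$
\operatorname{Var}X_j\le(3\cdot16+4)\,n\cdot\frac{N^2}{n^2}\cdot\frac1N\sum_m\min\{p_m,h_j\}^2
=52\,\Lambda\sum_m\frac{\min\{p_m,h_j\}^2}{h_j}.
$$

### C.2 Summing the levels

By Lemma C.1,

$$
\sum_j\operatorname{Var}X_j\le156\,\Lambda\sum_mp_m=156\Lambda^2.
$$

By (5),

$$
\mathbb E\|X_{\rm lo}\|^2\le N^2\,\mathbb E\min\{p_a,p_b\}^2\le N^2\,\mathbb E[p_ap_b]=\Lambda^2.
$$

Since $2^J\ge N$, we also have $\|X_{\rm hi}\|\le2\Lambda$. The terms of (4) are independent, so $\operatorname{Var}\widehat Tf\le(156+1+4)\Lambda^2$. Proposition 3.1 completes the proof. ∎

## D Proof of Theorem 3.4

The number of probes and unbiasedness follow from linearity and independence. We prove by induction that

$$
\mathbb E\|\widehat T^1\cdots\widehat T^kf\|^2\le162^k(\Lambda^{(k)})^2.
$$

For $k=1$, this follows from Theorem 3.2 and $\|T(f)\|\le\Lambda$.

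For $k>1$, define $u(W)=\widehat T^1\cdots\widehat T^{k-1}f(\cdot,\dots,\cdot,W)$. Regard $u(W)$ as a vector in the $L^2$ space over the randomness of the first $k-1$ estimators. This space is finite-dimensional and Euclidean.

Apply the induction hypothesis to $\Delta^k_mf(\cdot,\dots,\cdot,W)$. It bounds $\|\Delta_mu(W)\|_{L^2}$ by $162^{(k-1)/2}$ times the sum of the terms of $\Lambda^{(k)}$ with $m_k=m$. Hence $u$ has total influence at most $162^{(k-1)/2}\Lambda^{(k)}$. Applying the case $k=1$ to $u$ completes the induction.

For the last assertion, let $y$ be one neuron at one node. For each nonempty $I\subseteq\{1,\dots,k\}$ define

$$
[y]_I=\sum_{(m_i)_{i\in I}}\ \sup_{\bm x}\Big|\Big(\prod_{i\in I}\frac{\partial}{\partial\bm x_i[m_i]}\Big)y\Big|.
$$

These seminorms are at most $1$ at the input. As in Lemma 2.1, the affine part of a normalized layer does not increase their maximum over neurons and nodes. The chain rule gives

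$$
[\sigma(y)]_I\le\beta\sum_{\pi}\prod_{B\in\pi}[y]_B,
$$

where $\pi$ ranges over the partitions of $I$. After $L$ layers, all the seminorms are therefore bounded in terms of $k,L,\beta$. A mixed difference is an integral of the mixed derivative over a unit cube, or is zero. Hence $\Lambda^{(k)}\le[y]_{\{1,\dots,k\}}$. ∎

## E Proof of Theorem 4.1

We will use three elementary facts about ReLU networks.

1. They implement continuous piecewise linear functions of one variable with finitely many pieces, and also $\min\{a,b\}=a-(a-b)_+$.
2. For $|y|\le2$ and $\chi\in\{0,1\}$, they implement the mask $\chi y=(y+4\chi-2)_+-2\chi$.
3. Suppose that an $L$-layer network of width $F$ has filter norms at most $C\ge1$, and let $\eta=1/(CF)$. Multiplying all weights by $\eta$ and the bias of layer $l$ by $\eta^l$ normalizes the network and multiplies its output by $\eta^L$.

Define

$$
\theta(y)=\min\{1,(3y-2)_+\},\qquad\kappa(y)=\min\{1,(3y/2)_+\}.
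$$

For nonempty $U$ and $U^+\subseteq U$, define the gate

$$
g_{U,U^+}(\bm x)=\frac1{|U|}\min\Big\{\sum_{m\in U^+}\theta(\bm x[m]),\ \Big(2-\sum_{m\in U}\kappa(\bm x[m])\Big)_+\Big\}.\tag{7}
$$

Call an entry *large* if it exceeds $2/3$. The function $\theta$ vanishes on entries that are not large, and $\kappa$ equals $1$ on large entries. Thus the gate is zero unless $U$ contains exactly one large entry $m$. In that case it is at most $1/|U|$, and it depends on $U^+$ only through the bit $\mathbb 1[m\in U^+]$.

On binary inputs, the gate takes values in $\{0,1/|U|\}$ and depends only on the entries in $U$. Its total influence is therefore at most $1$. Its basis sum is $|U^+|/|U|$.

### E.1 Sets that cannot be isolated together

Let

$$
\ell=\Big\lfloor\frac{\log_2N}{6k}\Big\rfloor,\qquad n=2^\ell,\qquad t=\lceil N^{2/3}\rceil.
$$

Let $\mathbb F$ be the field with $n$ elements. The *sources* are the $nt$ elements of $\mathbb F\times\{1,\dots,t\}$.

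For $j=1,\dots,\ell$, fix $L_j\subseteq\mathbb F$ of size $2^j$. Let $\mathcal U$ be the indexed family of sets

$$
U_{j,a,b}=\{(z,i):az+b\in L_j\},\qquad 1\le j\le\ell,\quad a\in\mathbb F\setminus\{0\},\quad b\in\mathbb F.
$$

Each set has at least $2t$ elements. Also $|\mathcal U|\le n^3$, so $|\mathcal U|^k\le\sqrt N\le t$.

**Lemma E.1.** *For every set $W$ of sources, at most a $6/\ell$ fraction of the members $U$ of $\mathcal U$ satisfy $|W\cap U|=1$.*

*Proof.* Assume $W\neq\emptyset$, and let $Z$ be its projection to $\mathbb F$. Fix $j$, choose $(a,b)$ uniformly, and put $Y=|\{z\in Z:az+b\in L_j\}|$. If $|W\cap U_{j,a,b}|=1$, then $Y=1$.

The mean of $Y$ is $\lambda_j=|Z|2^j/n$. Two distinct points of $\mathbb F$ are mapped to a uniform pair of distinct points, so the indicators in $Y$ have nonpositive covariances. Hence $\operatorname{Var}Y\le\lambda_j$.

Markov's inequality gives $\Pr(Y=1)\le\lambda_j$. For $\lambda_j\ge2$, Chebyshev's inequality gives $\Pr(Y=1)\le\lambda_j/(\lambda_j-1)^2\le4/\lambda_j$. Thus $\Pr(Y=1)\le\min\{2,\lambda_j\}^2/\lambda_j$. By Lemma C.1, these probabilities sum over $j$ to at most $6$. ∎

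### E.2 The graphs

A *task* is a tuple $\tau=(U_1,\dots,U_k)\in\mathcal U^k$. Each task has its own hidden partition $U_1=U_1^+\sqcup U_1^-$. For $i\ge2$, set $U_i^+=U_i$ and $U_i^-=\emptyset$. The family of graphs consists of all choices of the hidden partitions.

Besides the sources, there is one *reference* node. Each task has a *collector* $c_\tau$ and *helpers* $h^\pm_{\tau,i}$ for $1\le i\le k$. The number of nodes is $nt+1+(2k+1)|\mathcal U|^k$, which is at most $N$ for large $N$. Add idle nodes to reach $N$.

With $\omega=1/(4k)$, insert the following undirected edges for every $\tau$ and $i$:

- from $h^+_{\tau,i}$ and $h^-_{\tau,i}$ to $c_\tau$, with weight $\omega$;
- from each source in $U_i^\pm$ to $h^\pm_{\tau,i}$, with weight $\omega/|U_i|$;
- from the reference node to $h^-_{\tau,i}$, with weight $\omega/|U_i|$.

A helper has row sum at most $3\omega\le3/4$, and a collector has row sum $1/2$. A source or the reference node has row sum at most $k|\mathcal U|^k\omega/t\le1/4$.

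There are $2k+4$ types of nodes: source, reference, collector, idle, and the $2k$ helper types. Assign them distinct fixed numbers in $[3/4,1]$. Add self-loops so that each row sum equals the number assigned to the type of the node.

### E.3 The network

The network first computes $\bm S\bm 1$, and from it the indicators of the types. It then performs two aggregations with $\bm S$, using a pair of channels for each $i$.

1. A source $m$ sends $(\theta(\bm x_i[m]),\kappa(\bm x_i[m]))$. The reference node sends $(0,-2)$. All other nodes send zero.
2. In the $i$-th pair of channels, $h^+_{\tau,i}$ sends the pair it received. The helper $h^-_{\tau,i}$ sends the pair it received with the first entry replaced by zero. All other nodes send zero.

The collector $c_\tau$ now holds

$$
a_i=\frac{\omega^2}{|U_i|}\sum_{m\in U_i^+}\theta(\bm x_i[m]),\qquad
b_i=\frac{\omega^2}{|U_i|}\Big(\sum_{m\in U_i}\kappa(\bm x_i[m])-2\Big).
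$$

It computes $\min\{a_i,(-b_i)_+\}$ for each $i$. These values are masked to zero at all other nodes.

Every masked value lies in $[-2,2]$, so facts 1 and 2 implement the computation by a ReLU network that depends only on $k$. Its filters have degree at most one in $\bm S$, so their row-sum norms are bounded in terms of $k$. Normalize it by fact 3 and, if $k\ge2$, multiply its $k$ outputs. For a constant $\alpha=\alpha_k\in(0,1]$, we obtain

$$
\Phi_k(\mathcal G,\bm x_1,\dots,\bm x_k)[c_\tau]=\alpha\prod_{i=1}^kg_{U_i,U_i^+}(\bm x_i),\tag{8}
$$

and zero output elsewhere. The mixed influence of this product is at most $\alpha\le1$, and the target at $c_\tau$ is $\alpha|U_1^+|/|U_1|$. The output on the zero input vanishes, so for $k=1$ the target is the B-PEARL encoding.

Say that a probe *hits* $\tau$ if, for every $i$, the vector $\bm x_i$ has exactly one large entry in $U_i$. This depends only on the probe. If $\tau$ is not hit, (8) is zero. If it is hit, (8) is determined by the probe and one hidden bit of $\tau$.

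By Lemma E.1, applied to each channel, a probe hits at most a $(6/\ell)^k$ fraction of the tasks. We may help the algorithm by revealing the corresponding bits directly.

### E.4 The information bound

Let $\gamma=4\epsilon/\alpha$, and assume $\epsilon\le\alpha/16$ so that $\gamma\le1/4$. Give each task an independent uniform sign $s_\tau\in\{\pm1\}$. Put each source of its set $U_1$ into $U_1^+$ independently with probability $1/2+s_\tau\gamma$.

Consider an $(\epsilon,\delta)$-accurate algorithm with at most $M$ probes. Let $Q_\tau$ count the distinct bits of $\tau$ that it sees. By averaging, some task satisfies

$$
\mathbb EQ_\tau\le M(6/\ell)^k.\tag{9}
$$

Fix this task, and guess $s_\tau$ by comparing the estimate at $c_\tau$ with $\alpha/2$.

The guess is correct if the estimate has error at most $\epsilon=\alpha\gamma/4$ and $|U_1^+|/|U_1|$ is within $\gamma/2$ of its conditional mean. We have $|U_1|\ge2t\ge2\epsilon^{-2}\ln(1/\delta)$ and $\gamma\ge4\epsilon$. By Hoeffding's inequality, the second condition fails with probability at most

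$$
2e^{-|U_1|\gamma^2/2}\le2\delta^{16}\le\delta.
$$

Under either sign, the guess is thus wrong with probability at most $2\delta$.

Let $\mathsf P_\pm$ be the laws, given $s_\tau=\pm1$, of the algorithm's random seed, all bits of the other tasks, and the revealed bits of $\tau$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that, for every event $E$,

$$
\mathsf P_+(E)+\mathsf P_-(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathsf P_+\|\mathsf P_-)}.
$$

Since $\delta\le1/16$, it gives

$$
\mathrm{KL}(\mathsf P_+\|\mathsf P_-)\ge\ln\frac1{8\delta}\ge\frac14\ln\frac1\delta.
$$

The seed and the bits of the other tasks are independent of $s_\tau$. Each newly revealed bit of $\tau$ contributes divergence $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. By the chain rule,

$$
\mathrm{KL}(\mathsf P_+\|\mathsf P_-)\le16\gamma^2\,\mathbb E[Q_\tau\mid s_\tau=1]\le32\gamma^2\,\mathbb EQ_\tau.
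$$

Combining the last two bounds with (9),

$$
M\ge\Big(\frac\ell6\Big)^k\,\frac{\alpha^2\ln(1/\delta)}{2048\,\epsilon^2}.
$$

Since $\ell=\Theta_k(\log N)$, the theorem follows. ∎

## F Proofs of Propositions 4.2 and 4.3

### F.1 Nonnegative weights

Use the functions of Appendix E and $\bm S=\bm 1\bm 1^\top/N$. By facts 1 and 3, for an absolute constant $\alpha>0$ there is a normalized ReLU network whose output at $v$ is

$$
\alpha\Big(\kappa(\bm x[v]),\ \ \frac1N\sum_u\kappa(\bm x[u]),\ \ g_{\mathcal V,\mathcal V}(\bm x)\Big).
$$

Only a bias depends on $N$. All three coordinates of the B-PEARL encoding equal $\alpha$. Put $\epsilon_0=\alpha/10$ and $y_v=\sum_iw_i\kappa(\bm q^{(i)}[v])$.

Consider three events:

1. At most $N/4$ nodes have $y_v<0.9$.
2. $\sum_vy_v\le1.1N$.
3. $\sum_iw_i\,g_{\mathcal V,\mathcal V}(\bm q^{(i)})\ge0.9$.

For an $(\epsilon_0,1/16)$-accurate estimate, the first fails with probability at most $1/4$, by Markov's inequality. Each of the other two fails with probability at most $1/16$. Fix an outcome in which all three hold.

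By the third event, the probes with exactly one large entry have total weight at least $0.9N$. Let $B$ be the set of positions of those entries. Then $|B|\le M$. Since all weights are nonnegative, $\sum_{v\in B}y_v\ge0.9N$. The first two events now give

$$
1.1N\ge0.9N+0.9\,(3N/4-M).
$$

Hence $M\ge19N/36>N/2$. ∎

### F.2 Spectral normalization

Let $n\ge13$ be a prime with $n\equiv1\pmod4$, and let $\bm A_0$ be the adjacency matrix of the Paley graph on $n$ nodes. The matrix $\bm Q=2\bm A_0+\bm I-\bm 1\bm 1^\top$ has zero diagonal and entries $\pm1$ elsewhere. It satisfies $\bm Q\bm 1=0$ and $\bm Q^2=n\bm I-\bm 1\bm 1^\top$.

Replace each node by a block of six nodes, so that $N=6n$, and take the adjacency matrix

$$
\bm S=\bm A_0\otimes\bm 1_6\bm 1_6^\top+\operatorname{diag}(\bm B_1,\dots,\bm B_n).
$$

Each $\bm B_i$ is the adjacency matrix of either a fixed hexagon or a fixed pair of triangles. These $n$ choices are hidden. All resulting graphs are simple and regular.

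On vectors that are constant on blocks, $\bm S$ has eigenvalues $3n-1$ and $-1\pm3\sqrt n$. On the orthogonal complement its eigenvalues lie in $\{\pm1,\pm2\}$, and $-2$ comes only from hexagons. These seven numbers are distinct. Interpolation therefore gives two polynomials of degree at most six, independent of the hidden choices, whose values at $\bm S$ are

$$
\bm H=\frac1{6\sqrt n}\,\bm Q\otimes\bm 1_6\bm 1_6^\top
$$

and the projector $\bm\Pi$ onto the eigenspace of $-2$. Both have spectral norm at most $1$. The $i$-th diagonal block of $\bm\Pi$ is $\bm\chi\bm\chi^\top/6$ for a hexagon with alternating sign vector $\bm\chi$, and zero for two triangles. Its other blocks vanish.

Let $\operatorname{clip}$ truncate each entry to $[-1/(6\sqrt n),\,1/(6\sqrt n)]$. Define, with entrywise minimum,

$$
\bm z=\bm H\operatorname{clip}(\bm H\bm x),\qquad
\Phi(\mathcal G,\bm x)=\alpha\min\big\{(\bm z-1/8)_+,\ (\bm\Pi\bm x)_+,\ 1/40\big\}.
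$$

By facts 1 and 3, this is a spectrally normalized ReLU network of constant size for an absolute constant $\alpha\in(0,1]$.

**The encoding reveals every block.** For $\bm x=\bm e_m$, clipping has no effect. On the block of $m$, the vector $\bm z=\bm H^2\bm e_m$ equals $(1-1/n)/6\ge2/13>1/8+1/40$. It is negative elsewhere.

The output is thus $\alpha/40$ on the three nodes with the same sign as $m$ if that block is a hexagon, and zero otherwise. Consequently $\bm P[v]=3\alpha/40$ on hexagon blocks and $\bm P[v]=0$ on triangle blocks.

**A probe reveals at most one block.** For any real $\bm x$, the vector $\bm z$ is independent of the hidden choices and constant on blocks. Moreover,

$$
\|\bm z\|^2\le\|\operatorname{clip}(\bm H\bm x)\|^2\le1/6.
$$

Two blocks with values above $1/8$ would give $\|\bm z\|^2>12/64>1/6$. The output therefore vanishes outside at most one block, which is determined by $\bm x$. On that block it depends only on $\bm x$ and the type of the block.

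Choose the types independently and uniformly, and take $\epsilon_0=\alpha/40$. An estimate with error at most $\epsilon_0$ at a node determines the type of its block. After $M$ probes, at least $n-M$ types remain uniform given everything observed. The average failure probability over the blocks is then at least $(1-M/n)/2$. For this to be at most $1/16$, we need $M\ge7n/8>N/7$. ∎
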